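# Linear Convergence to Global Minimizers under Orthogonality Constraints: A Margin Condition and Thresholds for Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Liu, Chen, and Yuan proposed a first-order framework for minimizing $h(X)+\mathrm{tr}(G^\top X)$ subject to $X^\top X=I_p$, where $h$ is orthogonally invariant. They proved that its accumulation points are stationary, and left open whether global optimality holds for random data. We introduce a one-column quantity called the margin. If it is positive and the correction step is always applied, then every algorithm in the framework converges linearly, from every initial point, to the unique global minimizer. The margin is positive whenever $\sigma_{\min}(G)$ exceeds the width of the Hessian spectrum of $h$, and this bound cannot be lowered. Now let $G$ have a uniformly random range, let $p$ be a small fraction of $n$, and let $h$ be quadratic, with a spectral distribution close to a fixed law and no low outliers. Then an explicit critical value of $\sigma_{\min}(G)$ replaces the worst-case bound, with high probability. This value is zero for the semicircle law. It is sharp for convergence from every initial point when the law is regular and there are no outliers. The sufficiency result also covers certain large nonquadratic terms.

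**Key words.** orthogonality constraint, Stiefel manifold, global minimizer, linear convergence, random data

**AMS subject classifications.** 15A18, 60B20, 65K05, 90C26

## 1. Introduction

Let $1\le p<n$. This paper is about the problem

$$\min_{X\in\mathbb R^{n\times p}} f(X)\qquad\text{s.t.}\qquad X^\top X=I_p. \tag{1.1}$$

Its feasible set is the Stiefel manifold $\mathcal S_{n,p}$, and its optimal value is denoted by $f^*$. We work under the assumption of Gao, Liu, Chen, and Yuan [10], but record the two ends of the Hessian spectrum separately.

**Assumption 1.1 (blanket assumption).**

(i) $f(X)=h(X)+\mathrm{tr}(G^\top X)$, where $h(XQ)=h(X)$ for all $Q\in\mathcal S_{p,p}$, and $\nabla h(X)=H(X)X$ with $H(X)$ symmetric.

(ii) $h$ is twice differentiable. There are numbers $\rho>0$ and $-\rho\le\lambda^-\le\lambda^+\le\rho$ such that the eigenvalues of $\nabla^2h(Y)$ lie in $[\lambda^-,\lambda^+]$ whenever $\|Y\|_2<2$.

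We write $\Delta:=\lambda^+-\lambda^-$. In the following examples, $A$ is symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$.

*Example 1.1.* $h(X)=\frac12\mathrm{tr}(X^\top AX)$. We take $\lambda^-=\lambda_1$ and $\lambda^+=\lambda_n$. This case contains the unbalanced Procrustes problem.

*Example 1.2.* $h(X)=\frac12\mathrm{tr}(X^\top AX)+\frac12\sum_{i=1}^n q(z_i)$, where $z=\mathrm{diag}(XX^\top)$, $q'(0)=0$, and $0\le q''\le\beta$. The second term is a repulsive local interaction. On $\{\|Y\|_2<2\}$ its Hessian lies between $0$ and $12\beta I$, so we take $\lambda^-=\lambda_1$ and $\lambda^+=\lambda_n+12\beta$.

The framework of [10] alternates a function value reduction step with a rotation, called the correction step. It includes gradient reflection (GR), gradient projection (GP), and columnwise block coordinate descent (CBCD). The main result there, Theorem 4.2, says that every accumulation point is stationary. The experiments in [10] suggest more, since all solvers reach the same function value on the large random instances. Global optimality under random assumptions is listed in [10, section 6] as an open problem.

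**1.1. Overview of existing results.** Wang, Gao, and Liu [17] removed the invariance assumption by means of a proximal correction. They proved that an $\epsilon$-stationary point is reached in $O(\epsilon^{-2})$ iterations. For analytic or definable objectives, the Łojasiewicz approach gives convergence of the whole sequence for many descent methods [1, 13]. It gives local linear rates for homogeneous quadratics on $\mathcal S_{n,p}$ [14]. These results do not identify the limit as a global minimizer. Some restriction on the data is needed for that, because Example 1.1 is NP-hard [15].

For Example 1.1 with $p=1$, first-order methods find a global minimizer from suitably chosen or random initial points [2, 3]. For $p>1$, multiplier conditions that certify a given point as globally optimal go back at least to Eldén and Park [8]. The necessary condition $X^\top G\preceq0$, which is central below, is used in [18]. Chandrasekaran, Duff, Rodriguez, and Shu [4] solve the Procrustes problem globally by path tracking when a Lagrangian dual section exists. Subspace methods enriched with low eigenvectors are studied in [11] for $p=1$ and in [5] for $p>1$.

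The closest work on random data concerns spheres. Fyodorov and Le Doussal [9] showed that a random linear term can remove all but two stationary points of a random quadratic on the sphere. Huang and Sellke [12] obtained versions that also exclude approximate stationary points, for spin glasses on products of spheres. We borrow from these papers the idea that a linear term simplifies the landscape. On $\mathcal S_{n,p}$ the columns are coupled, and nonoptimal stationary points remain however large $G$ is. The correction step turns out to be what removes them.

**1.2. Contributions.** We make one change to the framework: the correction is applied to every iterate, including the first.

First, we define a margin $\eta$ that involves one column at a time. If $\eta>0$, every algorithm in the framework converges from every initial point to the unique global minimizer (Theorem 3.3). The optimality gap contracts at each iteration by a factor that depends only on $\eta$, $\Delta$, and the sufficient decrease constant. Under Assumption 1.1 alone, $\eta\ge\sigma_{\min}(G)-\Delta$, and the threshold $\Delta$ is optimal (Corollary 3.4).

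Second, we answer the question about random data in the following model. The range of $G$ is uniformly random, and $p/n$ is below a small constant. The function $h$ is a quadratic with spectral distribution close to a fixed law $\nu$, plus a term of small Gaussian width. Its Hessian has no eigenvalue appreciably below the support of $\nu$. If $\sigma_{\min}(G)\ge\sigma>\sigma_c(\nu)$, where $\sigma_c(\nu)$ is given by (4.1), then with high probability the margin is bounded below independently of $n$ and $p$ (Theorem 4.4). For bounded $\|G\|_2$, GR and GP then come within distance $\epsilon$ of the global minimizer in $O(\log(p/\epsilon))$ iterations. To our knowledge, this is the first global optimality guarantee for these methods that allows an arbitrary initial point, a linear term much weaker than the quadratic term, and $p$ proportional to $n$.

Third, we examine quadratics below the threshold. If $\nu$ is regular and there are no outliers, GR and GP have nonoptimal fixed points with high probability, so $\sigma_c(\nu)$ is sharp (Theorem 5.2). An additional parallel column step, which uses $2p$ eigenvectors of $A$, restores global linear convergence for every fixed $\sigma>0$ in that setting (Theorem 5.3).

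When the margin is positive, the classical multiplier certificate holds at the minimizer. We therefore do not claim a new tractable class of problems. The new statements concern where the existing local iterations go, and how fast.

**1.3. Organization.** Section 2 states the framework and defines the margin. Section 3 contains the deterministic convergence analysis. Random problems are treated in section 4, and the regime below the threshold in section 5. Section 6 lists the remaining restrictions.

**1.4. Notation.** We write $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$. The norm $\|\cdot\|$ is Euclidean for vectors, while $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$ are the spectral and Frobenius norms. The $p$th singular value of $G$ is $\sigma_{\min}(G)$. The empirical eigenvalue distribution of $A$ is $\nu_A$. The distance $W_1(\nu,\nu')$ is the supremum of $|\int\phi\,d\nu-\int\phi\,d\nu'|$ over 1-Lipschitz functions $\phi$. The Gaussian width of a compact set $\mathcal K\subset\mathbb R^n$ is $\omega(\mathcal K)=\mathbb E\max_{y\in\mathcal K}y^\top\xi$, where $\xi$ is a standard Gaussian vector.

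## 2. The framework and the margin

This section fixes the algorithm and introduces the quantity that controls it.

**2.1. Correction step and algorithm framework.** Let $c(X):=(I_n-XX^\top)\nabla f(X)$. A feasible $X$ is stationary if and only if $c(X)=0$ and $X^\top\nabla f(X)$ is symmetric [10, Lemma 2.2].

**Definition 2.1.** A point $X\in\mathcal S_{n,p}$ is *corrected* if $X^\top G$ is symmetric and negative semidefinite.

Given a feasible $\bar X$ and a singular value decomposition $\bar X^\top G=U\Sigma T^\top$, the correction of $\bar X$ is $X^+:=-\bar XUT^\top$. It is corrected, because $(X^+)^\top G=-T\Sigma T^\top$. By the invariance of $h$,

$$f(\bar X)-f(X^+)=\sum_{i=1}^p\Sigma_{ii}\,(1+U_i^\top T_i)\ge0, \tag{2.1}$$

where $U_i$ and $T_i$ are the $i$th columns. Equality forces $\bar X^\top G=-T\Sigma T^\top$. In particular, every global minimizer is corrected.

> **Algorithm 1.** Let $X^0$ be the correction of any feasible point. For $k=0,1,\dots$:
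>
> 1. Find $\bar X\in\mathcal S_{n,p}$ such that
> $$f(X^k)-f(\bar X)\ge C_1\|c(X^k)\|_{\mathrm F}^2. \tag{2.2}$$
> 2. Let $X^{k+1}$ be the correction of $\bar X$.

Here $C_1>0$ is a constant. In [10], the rotation is skipped when $\bar X^\top G$ is symmetric. We cannot skip it, since a run started at a maximizer could then stay there.

Let $V=X^k-\tau\nabla f(X^k)$ with $0<\tau<\rho^{-1}$. GP takes $\bar X$ to be the polar factor of $V$, and GR takes $\bar X=(2V(V^\top V)^\dagger V^\top-I_n)X^k$. By [10, Lemmas 3.2 and 3.3], both satisfy (2.2) with

$$C_1=\frac{\tau^{-1}-\rho}{2(\tau^{-1}+\rho+\|G\|_2)^2}. \tag{2.3}$$

CBCD satisfies (2.2) with a constant of order $p^{-2}$ [10, Lemma 3.8].

**2.2. Multipliers and margin.** We begin with two columnwise consequences of invariance.

**Lemma 2.2.** *Let $X\in\mathcal S_{n,p}$, $\|w\|=1$, and $x=Xw$. Then $x^\top\nabla h(X)w\le\lambda^+$, and for every real $\mu$,*

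$$\|\nabla h(X)w-\mu x\|\le\max\{|\lambda^+-\mu|,\,|\lambda^--\mu|\}. \tag{2.4}$$

*Proof.* Put $Q=I_p-2ww^\top$ and $X'=XQ$. Invariance gives $\nabla h(X')=\nabla h(X)Q$, so

$$X-X'=2xw^\top,\qquad \nabla h(X)-\nabla h(X')=2\nabla h(X)ww^\top .$$

The segment from $X$ to $X'$ lies in $\{\|Y\|_2\le1\}$. Hence $\langle\nabla h(X)-\nabla h(X'),X-X'\rangle\le\lambda^+\|X-X'\|_{\mathrm F}^2$, which is the first claim. On the same segment, the gradient of $h-\frac\mu2\|\cdot\|_{\mathrm F}^2$ is Lipschitz with the constant on the right of (2.4). This gives the second claim. ∎

**Definition 2.3.** The *margin* of $f$ on a compact interval $I$ is

$$\eta(I):=\min\left\{\|\nabla f(X)w-\mu Xw\| \;:\; X\in\mathcal S_{n,p},\ \|w\|=1,\ (Xw)^\top Gw\le0,\ \mu\in I\right\}.$$

The margin of $f$ is $\eta([\lambda^-,\lambda^+])$.

In Example 1.1, the orthogonality constraints disappear from this definition:

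$$\eta(I)=\min\left\{\|(A-\mu I_n)x+Gw\| \;:\; \|x\|=\|w\|=1,\ x^\top Gw\le0,\ \mu\in I\right\}.$$

If $X$ is corrected, then $\Lambda:=X^\top\nabla f(X)=X^\top H(X)X+X^\top G$ is symmetric. We call its eigenvalues $\mu_1,\dots,\mu_p$ the *multipliers* of $X$. With orthonormal eigenvectors $w_j$, put $x_j:=Xw_j$ and $r_j:=c(X)w_j$. Then

$$\nabla f(X)w_j=\mu_jx_j+r_j,\qquad x_j^\top r_j=0,\qquad \sum_j\|r_j\|^2=\|c(X)\|_{\mathrm F}^2. \tag{2.5}$$

**Lemma 2.4.** *Let $X$ be corrected. For every $j$ and every compact interval $I$,*

$$\mu_j\le\lambda^+,\qquad \|r_j\|^2+\mathrm{dist}(\mu_j,I)^2\ge\eta(I)^2 .$$

*Proof.* We have $x_j^\top Gw_j\le0$. Thus $\mu_j=x_j^\top\nabla h(X)w_j+x_j^\top Gw_j\le\lambda^+$ by Lemma 2.2. Moreover, $(X,w_j,\mu)$ is admissible in Definition 2.3 for each $\mu\in I$. By (2.5), its squared residual is $\|r_j\|^2+(\mu_j-\mu)^2$. ∎

*Remark 2.5.* A stationary point with $X^\top G\prec0$ is a fixed point of GR and GP. Indeed, $V=X(I_p-\tau\Lambda)$, and $I_p-\tau\Lambda\succ0$ by Lemma 2.4. Both methods therefore return $\bar X=X$, and the correction leaves $X$ unchanged.

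## 3. Convergence analysis

The first lemma is the usual Lagrangian lower bound, written in the eigenbasis of $\Lambda$ and with the residual retained.

**Lemma 3.1.** *Let $X$ be corrected, $Y\in\mathcal S_{n,p}$, and $d_j=(Y-X)w_j$. Then*

$$f(Y)-f(X)\ge\sum_{j=1}^p t_j,\qquad t_j:=r_j^\top d_j+\tfrac12(\lambda^--\mu_j)\|d_j\|^2. \tag{3.1}$$

*Proof.* Let $D=Y-X$. Feasibility gives $X^\top D+D^\top X=-D^\top D$. Since $\Lambda$ is symmetric, $\langle X\Lambda,D\rangle=-\frac12\mathrm{tr}(\Lambda D^\top D)$. Substitute this identity and $\nabla f(X)=c(X)+X\Lambda$ into

$$f(Y)\ge f(X)+\langle\nabla f(X),D\rangle+\tfrac{\lambda^-}{2}\|D\|_{\mathrm F}^2,$$

and expand in the basis $w_1,\dots,w_p$. ∎

A multiplier above $\lambda^-$ makes the corresponding term in (3.1) nonconvex. However, it costs only a bounded amount, and the margin forces its own residual $r_j$ to be large. Charging each column separately gives a constant that does not involve $p$.

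**Lemma 3.2.** *Let $\bar\lambda\ge\lambda^-$, suppose that $\eta:=\eta([\lambda^-,\bar\lambda])>0$, and put*

$$\kappa:=\frac{3(\eta+\Delta)}{\eta^2}. \tag{3.2}$$

(i) *Let $X$ be corrected, and let $J(X)$ be the number of its multipliers that are at least $\bar\lambda+\eta/2$. Then*

$$f(X)-f^*\le\kappa\|c(X)\|_{\mathrm F}^2+(\eta+2\Delta)J(X).$$

(ii) *If a global minimizer $X^*$ has no multiplier above $\bar\lambda$, then $f(Y)-f^*\ge\frac\eta2\|Y-X^*\|_{\mathrm F}^2$ for all $Y\in\mathcal S_{n,p}$.*

*Proof.* (i) Apply (3.1) with $Y$ a global minimizer. Since $\|d_j\|\le2$ and $\mu_j-\lambda^-\le\Delta$, we always have

$$t_j\ge-2\|r_j\|-2\Delta. \tag{3.3}$$

If $\mu_j\le\lambda^--\eta/2$, then

$$t_j\ge-\|r_j\|\,\|d_j\|+\tfrac\eta4\|d_j\|^2\ge-\|r_j\|^2/\eta .$$

If $\lambda^--\eta/2<\mu_j<\bar\lambda+\eta/2$, Lemma 2.4 gives $\|r_j\|^2\ge\frac34\eta^2$. Then (3.3) yields

$$t_j\ge-\left(\frac{4}{\sqrt3\,\eta}+\frac{8\Delta}{3\eta^2}\right)\|r_j\|^2\ge-\kappa\|r_j\|^2 .$$

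If $\mu_j\ge\bar\lambda+\eta/2$, then (3.3) yields $t_j\ge-\|r_j\|^2/\eta-\eta-2\Delta$. Summing over $j$ and using $\kappa\ge1/\eta$ proves (i).

(ii) The point $X^*$ is corrected and stationary, so all its residuals $r_j$ vanish. By Lemma 2.4, its multipliers are at distance at least $\eta$ from $[\lambda^-,\bar\lambda]$. They must therefore be at most $\lambda^--\eta$. Now apply (3.1) with $X=X^*$. ∎

We can now state the main deterministic result.

**Theorem 3.3.** *Let Assumption 1.1 hold, suppose that $\eta:=\eta([\lambda^-,\lambda^+])>0$, and define $\kappa$ by (3.2). Then (1.1) has a unique global minimizer $X^*$. Every sequence generated by Algorithm 1, from any initial point, satisfies for all $k\ge0$*

$$f(X^k)-f^*\le\kappa\|c(X^k)\|_{\mathrm F}^2, \tag{3.4}$$

$$f(X^{k+1})-f^*\le\left(1-\frac{C_1}{\kappa}\right)\left(f(X^k)-f^*\right), \tag{3.5}$$

$$\|X^k-X^*\|_{\mathrm F}^2\le\frac{p(\Delta+2\|G\|_2)}{\eta}\,e^{-kC_1/\kappa}. \tag{3.6}$$

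*Proof.* By Lemma 2.4, no corrected point has a multiplier above $\lambda^+$. Lemma 3.2 with $\bar\lambda=\lambda^+$ therefore gives uniqueness, quadratic growth, and (3.4). Combining (2.1), (2.2), and (3.4) gives (3.5).

Since $h(-X)=h(X)$, we have $\nabla h(0)=0$. Thus $h(X)-h(0)\in[p\lambda^-/2,\,p\lambda^+/2]$ on $\mathcal S_{n,p}$. Also $\mathrm{tr}(G^\top X^0)\le0$ and $\mathrm{tr}(G^\top X^*)\ge-p\|G\|_2$. Hence

$$f(X^0)-f^*\le p\left(\Delta/2+\|G\|_2\right). \tag{3.7}$$

Inequality (3.6) follows from (3.5), (3.7), and quadratic growth. ∎

**Corollary 3.4.** *Under Assumption 1.1, the margin is at least $\sigma_{\min}(G)-\Delta$, so Theorem 3.3 applies if $\sigma_{\min}(G)>\Delta$. Conversely, for all $p<n$ and $0<\sigma<\Delta$, there is an instance of Example 1.1 with $\sigma_{\min}(G)=\sigma$ for which GR and GP have a nonoptimal fixed point.*

*Proof.* For $\mu\in[\lambda^-,\lambda^+]$, (2.4) gives $\|\nabla f(X)w-\mu Xw\|\ge\|Gw\|-\Delta$.

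For the converse, take $A=\mathrm{Diag}(\lambda^+I_p,\lambda^-I_{n-p})$, $X=[e_1,\dots,e_p]$, and $G=-\sigma X$. Then $X$ is stationary and $X^\top G\prec0$, so Remark 2.5 applies. Rotating the first column toward $e_{p+1}$ by an angle $t$ changes $f$ by $-\frac\Delta2\sin^2t+\sigma(1-\cos t)$. This is negative for small $t\ne0$. ∎

## 4. Random problems

In the preceding counterexample, $G$ is aligned with an eigenspace of $A$. We now show that a much weaker linear term can suffice when its range is random.

**4.1. The model and the threshold.** Fix $\rho>0$ and a probability measure $\nu$ on $[-\rho,\rho]$. Put $a_0:=\min\mathrm{supp}\,\nu$ and

$$m_j(\mu):=\int\frac{d\nu(a)}{(a-\mu)^j}.$$

We allow $m_2(\mu)=\infty$, which includes the case of an atom at $\mu$. If $m_2(\mu)<\infty$, then $m_1(\mu)$ converges absolutely. Define

$$\sigma_c(\nu):=\sup\left\{m_2(\mu)^{-1/2}\;:\;\mu\ge a_0,\ m_2(\mu)<\infty,\ m_1(\mu)\ge0\right\}, \tag{4.1}$$

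with $\sup\emptyset=0$. The equation $\sigma^2m_2(\mu)=1$ is the secular equation of the trust-region subproblem. The restriction $m_1(\mu)\ge0$ comes from the correction step.

We call $\nu$ *regular* if $m_2=\infty$ on $\mathrm{supp}\,\nu$. If $\nu$ is regular and its support is an interval, then $\sigma_c(\nu)=0$, because $m_1<0$ to the right of the support. Point masses, uniform laws, and the semicircle law are of this kind. For $\nu=\frac12(\delta_{-1}+\delta_1)$, we have

$$m_1(\mu)=\frac{\mu}{1-\mu^2},\qquad m_2(\mu)=\frac{1+\mu^2}{(1-\mu^2)^2}.$$

Hence $\sigma_c(\nu)=1$, whereas the worst-case threshold is $2$.

We say that $h$ is *$\delta$-close to $\nu$* if it satisfies Assumption 1.1 with the fixed $\rho$ and can be written as $h(X)=\frac12\mathrm{tr}(X^\top AX)+\psi(X)$, where $A$ is symmetric and

$$\|A\|_2\le\rho,\qquad W_1(\nu_A,\nu)\le\delta,\qquad p\le\delta n,\qquad \omega(\mathcal K)\le\delta\sqrt n. \tag{4.2}$$

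Here $\mathcal K:=\{\nabla\psi(X)w: X\in\mathcal S_{n,p},\ \|w\|=1\}$. Measuring a nonlinearity by the width of its gradients follows Eldan [7]. The set $\mathcal K$ is symmetric, and by (2.4) it lies in the ball of radius $2\rho$. In Example 1.1, we take $\psi=0$.

From now on, $h$ is fixed and $\mathcal V$ is a uniformly distributed $p$-dimensional subspace of $\mathbb R^n$. The matrix $G$ will have range $\mathcal V$.

**4.2. Global convergence above the threshold.** The following concentration estimate is obtained by the standard net argument.

**Lemma 4.1.** *There is an absolute constant $C_0$ with the following property. Let $M$ be symmetric, let $\mathcal K=-\mathcal K$ be a compact subset of the ball of radius $b$, and let $s>0$. With probability at least $1-4e^{-s}$, all unit vectors $v\in\mathcal V$ satisfy*

$$\left|v^\top Mv-\frac{\mathrm{tr}\,M}{n}\right|\le C_0\|M\|_2\sqrt{\frac{p+s}{n}},\qquad \max_{y\in\mathcal K}y^\top Mv\le C_0\|M\|_2\,\frac{\omega(\mathcal K)+b\sqrt{p+s}}{\sqrt n}.$$

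*Proof.* Assume $\|M\|_2=1$. Write $\mathcal V=\mathrm{range}(Q)$ with $Q$ uniform on $\mathcal S_{n,p}$. For a fixed unit vector $w$, the vector $Qw$ is uniform on the sphere. An $L$-Lipschitz function on the sphere deviates from its mean by more than $Lu$ with probability at most $2e^{-c_0nu^2}$, where $c_0>0$ is absolute [16, Theorem 5.1.4].

The function $v^\top Mv$ is 2-Lipschitz and has mean $\mathrm{tr}\,M/n$. The seminorm $\max_{y\in\mathcal K}y^\top Mv$ is $b$-Lipschitz and has mean $\omega(M\mathcal K)/\mathbb E\|\xi\|$. This mean is at most $2\omega(\mathcal K)/\sqrt n$, since $\omega(M\mathcal K)\le\omega(\mathcal K)$ by the Sudakov–Fernique inequality [16, Theorem 7.2.11].

Take $u^2=(3p+s)/(c_0n)$ and a union bound over a $\frac14$-net of the unit sphere of $\mathbb R^p$ with at most $9^p$ points. Passing from the net to the sphere costs a factor $2$ for the quadratic form $w^\top(Q^\top MQ-\frac{\mathrm{tr}M}{n}I_p)w$, and a factor $\frac43$ for the seminorm. ∎

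To bound the margin, we test the residual against a vector $\phi(A)v$. The next lemma supplies $\phi$.

**Lemma 4.2.** *Let $\sigma>0$, and suppose that $\mu$ satisfies*

$$\sigma^2m_2(\mu)>1,\qquad\text{or}\qquad m_2(\mu)<\infty\ \text{ and }\ m_1(\mu)<0. \tag{4.3}$$

*Then there are a smooth function $\phi$ with $|\phi|\le1$ and a number $t\ge0$ such that $\chi(a):=(\mu-a)\phi(a)-t$ satisfies*

$$\sigma\int\phi\,d\nu>\Big(\int\chi^2\,d\nu\Big)^{1/2}.$$

*Proof.* The inequality is positively homogeneous in $(\phi,t)$, so it suffices to find a bounded $\phi$.

In the first case, take $\phi(a)=((a-\mu)^2+s^2)^{-1}$ and $t=0$. Then $\chi^2\le\phi$. By monotone convergence, $\sigma^2\int\phi\,d\nu>1$ for small $s>0$, which proves the claim.

In the second case, take $\phi(a)=(\mu-a)/((a-\mu)^2+s^2)$ and $t=1$. Then $\chi(a)=-s^2/((a-\mu)^2+s^2)$. The measure $\nu$ has no atom at $\mu$, and $|a-\mu|^{-1}$ is integrable. As $s\to0$, dominated convergence gives $\int\phi\,d\nu\to-m_1(\mu)>0$ and $\int\chi^2d\nu\to0$. ∎

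**Proposition 4.3.** *Let $\sigma>0$, and let $[\ell_0,\ell_1]$ be an interval, possibly a point, on which (4.3) holds. There are $\delta,\eta_0,C>0$, depending only on $\nu,\sigma,\rho,\ell_0,\ell_1$, with the following property. If $h$ is $\delta$-close to $\nu$, then with probability at least $1-Ce^{-\delta n}$, every $G$ with range $\mathcal V$ and $\sigma_{\min}(G)\ge\sigma$ satisfies*

$$\eta([\ell_0-\eta_0,\ \ell_1+\eta_0])\ge\eta_0 .$$

*Proof.* For each $\mu\in[\ell_0,\ell_1]$, apply Lemma 4.2 and denote the difference of the two sides by $5\gamma_\mu>0$. By compactness, finitely many intervals $(\mu^{(i)}-\gamma_i,\mu^{(i)}+\gamma_i)$, with $\gamma_i=\gamma_{\mu^{(i)}}$, cover $[\ell_0,\ell_1]$. Let $\phi_i,t_i,\chi_i$ be the associated data, and put $\eta_0=\min_i\gamma_i$. None of these choices depends on $n$, $p$, or $h$.

Apply Lemma 4.1 with $s=\delta n$ to the matrices $\phi_i(A)$ and $\chi_i(A)^2$. The functions $\phi_i$ and $\chi_i^2$ are Lipschitz on $[-\rho,\rho]$. By (4.2), the normalized traces of these matrices differ from the corresponding $\nu$-integrals by $O(\delta)$. The bounds in Lemma 4.1 are $O(\sqrt\delta)$. For small $\delta$, with probability at least $1-Ce^{-\delta n}$, we therefore have

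$$\sigma\,v^\top\phi_i(A)v-\|\chi_i(A)v\|\ge4\gamma_i,\qquad \max_{y\in\mathcal K}|y^\top\phi_i(A)v|\le\gamma_i \tag{4.4}$$

for all $i$ and all unit vectors $v\in\mathcal V$.

Assume (4.4), and let $X,w$ be as in Definition 2.3. Put

$$x=Xw,\qquad g=Gw,\qquad v=g/\|g\|,\qquad y=\nabla\psi(X)w .$$

Then $v\in\mathcal V$, $\|g\|\ge\sigma$, $v^\top x\le0$, and $y\in\mathcal K$. The residual at $\mu^{(i)}$ is $r=g+y+(A-\mu^{(i)}I_n)x$. By the definition of $\chi_i$,

$$r^\top\phi_i(A)v=\|g\|\,v^\top\phi_i(A)v+y^\top\phi_i(A)v-x^\top\chi_i(A)v-t_i\,x^\top v .$$

The last term, $-t_i\,x^\top v$, is nonnegative. Also $v^\top\phi_i(A)v>0$ by (4.4), so replacing $\|g\|$ by $\sigma$ can only decrease the right side. Since $\|\phi_i(A)v\|\le1$, we obtain $\|r\|\ge4\gamma_i-\gamma_i=3\gamma_i$.

Every $\mu\in[\ell_0-\eta_0,\ell_1+\eta_0]$ is within $2\gamma_i$ of some $\mu^{(i)}$. The residual is 1-Lipschitz in $\mu$, so its norm at $\mu$ is at least $\gamma_i\ge\eta_0$. ∎

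**Theorem 4.4.** *Let $\sigma>\sigma_c(\nu)$. There are $\delta,\eta_0,C>0$, depending only on $\nu,\sigma,\rho$, with the following property. Suppose that $h$ is $\delta$-close to $\nu$ and that $\lambda^-\ge a_0-\delta$. Then, with probability at least $1-Ce^{-\delta n}$, the margin is at least $\eta_0$ for every $G$ with range $\mathcal V$ and $\sigma_{\min}(G)\ge\sigma$.*

*On this event, every sequence generated by Algorithm 1 converges to the unique global minimizer and satisfies (3.4)–(3.6) with $\eta\ge\eta_0$ and $\kappa\le3(\eta_0+2\rho)/\eta_0^2$.*

*Proof.* Let $\mu\ge a_0$. If $\sigma^2m_2(\mu)\le1$, then $m_2(\mu)^{-1/2}\ge\sigma>\sigma_c(\nu)$, and (4.1) forces $m_1(\mu)<0$. Thus (4.3) holds on $[a_0,\rho]$. Apply Proposition 4.3 to this interval, and reduce $\delta$ so that $\delta\le\eta_0$. Then $[\lambda^-,\lambda^+]\subset[a_0-\eta_0,\rho+\eta_0]$, and Theorem 3.3 applies. ∎

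For GR and GP with $\tau=1/(2\rho)$ and bounded $\|G\|_2$, the constant (2.3) is also independent of the dimensions. By (3.6), $O(\log(p/\epsilon))$ iterations give $\|X^k-X^*\|_{\mathrm F}\le\epsilon$.

*Remark 4.5 (standard random models).* The theorem covers a matrix $G$ with independent centered Gaussian entries of equal variance, since its range is uniform. In Example 1.1, it also covers a deterministic $G$ when $A$ has Haar-distributed eigenvectors independent of its eigenvalues, by a change of basis. Suppose, for instance, that $A$ is drawn from the normalized Gaussian orthogonal ensemble. Then any fixed lower bound $\sigma>0$ on $\sigma_{\min}(G)$ suffices with probability tending to one, provided that $p\le\delta(\sigma)n$.

The positive definite test matrices of [10, section 5.2] have geometrically decaying eigenvalues, for which $\nu$ is the point mass at $0$ and $\sigma_c(\nu)=0$. The theorem applies to these spectra for large $n$ and small $p/n$, if the eigenvector matrix used there is replaced by a Haar matrix.

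*Remark 4.6 (large nonlinearities).* In Example 1.2, an element of $\mathcal K$ has entries $y_i=q'(z_i)x_i$, where $\|x\|=1$, $0\le z_i\le1$, and $\sum_iz_i=p$. Hence $\|y\|\le\beta$ and $\|y\|_1\le\beta\|z\|\le\beta\sqrt p$. For $u\ge0$, it follows that

$$y^\top\xi\le\beta\sqrt p\,u+\beta\Big(\sum_i(|\xi_i|-u)_+^2\Big)^{1/2}.$$

Using $\mathbb E(|\xi_1|-u)_+^2\le e^{-u^2/2}$ and $u^2=2\log(n/p)$, we get

$$\omega(\mathcal K)\le\beta\sqrt p\,\big(1+\sqrt{2\log(n/p)}\big).$$

For every fixed $\beta$, the width condition in (4.2) therefore holds once $p/n$ is small enough. The sufficient threshold $\sigma_c(\nu)$ does not depend on $\beta$, although the worst-case bound $\Delta$ grows with $\beta$.

**4.3. Vanishing linear terms.** For quadratics, there is also an explicit estimate that allows $G$ to tend to zero. Let $s_N(I)$ be the smallest $s$ such that $[\mu-s,\mu+s]$ contains at least $N$ eigenvalues of $A$ for every $\mu\in I$.

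**Proposition 4.7.** *In Example 1.1, let $16p\le N\le n$. With probability at least $1-(n+1)e^{-N/32}$, every $G$ with range $\mathcal V$ and every compact interval $I$ satisfy*

$$\eta(I)\ge\tfrac13\sigma_{\min}(G)\sqrt{N/n}-s_N(I).$$

*Proof.* Write $\mathcal V=\mathrm{range}(\Xi)$ with $\Xi$ standard Gaussian. Let $U\in\mathcal S_{n,N}$ consist of eigenvectors for $N$ consecutive eigenvalues. We need at most $n$ such blocks. By [6, Theorem II.13], each of the inequalities

$$\sigma_{\min}(U^\top\Xi)\ge\sqrt N-\sqrt p-t,\qquad \|\Xi\|_2\le\sqrt n+\sqrt p+t$$

fails with probability at most $e^{-t^2/2}$. Take $t=\sqrt N/4$. With the stated probability, $\|U^\top g\|\ge\frac13\sqrt{N/n}\,\|g\|$ for all blocks and all $g\in\mathcal V$.

For $\mu\in I$, choose a block whose eigenvalues are within $s_N(I)$ of $\mu$. For unit vectors $x$ and $w$, we then have $\|(A-\mu I_n)x+Gw\|\ge\|U^\top Gw\|-s_N(I)$. ∎

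For example, let the eigenvalues be equally spaced in $[0,1]$, so that $s_N([0,1])\le2N/n$. Take $N=\lceil\max\{16p,\,64\log(n+1)\}\rceil$ and assume $N\le n$. If $\sigma_{\min}(G)\ge12\sqrt{N/n}$, then $\eta\ge2N/n$ with probability at least $1-1/(n+1)$. A linear term of size $O(\sqrt{(p+\log n)/n})$ is thus enough for Theorem 3.3.

## 5. Below the threshold

Throughout this section, $h$ is the quadratic of Example 1.1 and $n\ge2p$. We first describe a step that decreases $f$ at points with large multipliers. It serves both to prove that the threshold is sharp and to get past it.

**5.1. A parallel column step.** Let $\mathcal U$ be spanned by orthonormal eigenvectors for $\lambda_1,\dots,\lambda_{2p}$. The use of low eigenvectors as extra search directions comes from [11, 5].

Let $X$ be corrected, with $w_j,x_j,\mu_j$ as in section 2.2. The space $\mathcal U\cap\mathrm{range}(X)^\perp$ has dimension at least $p$, so it contains orthonormal vectors $u_1,\dots,u_p$. Let $\hat x_j$ minimize

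$$f_j(x):=\tfrac12x^\top Ax+x^\top Gw_j$$

over the unit circle in $\mathrm{span}\{x_j,u_j\}$, and put $\hat X:=\sum_j\hat x_jw_j^\top$. The $p$ planes are mutually orthogonal. Hence the subproblems are independent and $\hat X$ is feasible.

**Lemma 5.1.** *If $\Delta>0$, then*

$$f(X)-f(\hat X)\ge\frac1{8\Delta}\sum_{j=1}^p(\mu_j-\lambda_{2p})_+^2 .$$

*Proof.* We have $f(X)-f(\hat X)=\sum_j(f_j(x_j)-f_j(\hat x_j))$, and every term is nonnegative. Suppose that $\gamma:=\mu_j-\lambda_{2p}>0$. By Lemma 2.4, $\gamma\le\Delta$.

Since $x_j^\top Gw_j=\mu_j-x_j^\top Ax_j$, the average of $f_j(x_j\cos t\pm u_j\sin t)-f_j(x_j)$ over the two signs is

$$\tfrac12\sin^2t\,(u_j^\top Au_j-\mu_j)+\tfrac12(1-\cos t)^2(x_j^\top Ax_j-\mu_j).$$

Let $e=1-\cos t\in[0,1]$, so that $\sin^2t\ge e$. We have $u_j^\top Au_j-\mu_j\le-\gamma$ and $x_j^\top Ax_j-\mu_j\le\Delta$. The average is thus at most $\frac12(-\gamma e+\Delta e^2)$. Choosing $e=\gamma/(2\Delta)$ gives a decrease of at least $\gamma^2/(8\Delta)$. ∎

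**5.2. Sharpness of the threshold.** Below $\sigma_c(\nu)$, we construct an exact stationary point whose multipliers lie in a gap of the spectrum.

**Theorem 5.2.** *Let $\nu$ be regular and $0<\sigma<\sigma_c(\nu)$. There are $\delta,b,C>0$, depending only on $\nu,\sigma,\rho$, with the following property. Suppose that the quadratic $h$ is $\delta$-close to $\nu$ and that every eigenvalue of $A$ is within $\delta$ of $\mathrm{supp}\,\nu$. Let $G=\sigma Q$, where $Q\in\mathcal S_{n,p}$ has range $\mathcal V$. Then, with probability at least $1-Ce^{-\delta n}$, GR and GP have a fixed point $X$ with $f(X)\ge f^*+bp$.*

*Proof.* By (4.1), there is $\mu'\ge a_0$ with $\sigma^2m_2(\mu')<1$ and $m_1(\mu')\ge0$. By regularity, $\mu'$ is outside the support. Since $m_1(\mu')\ge0$, it lies in a bounded gap of the support.

On this gap, $m_1$ is strictly increasing and $m_2$ is convex, with $m_2'=2m_3$. By Fatou's lemma, $m_2\to\infty$ at the right endpoint. Hence the gap contains a point $\mu_0>\mu'$ with

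$$\sigma^2m_2(\mu_0)=1,\qquad m_1(\mu_0)>0,\qquad m_3(\mu_0)>0 .$$

Write $m_j=m_j(\mu_0)$, $2\gamma=\mathrm{dist}(\mu_0,\mathrm{supp}\,\nu)$, and $B=A-\mu_0I_n$. For $\delta\le\gamma$, we have $\|B^{-1}\|_2\le1/\gamma$.

Let $0<\varepsilon\le\gamma/2$ be a constant to be chosen. The functions $(a-\mu_0)^{-j}$, restricted to $|a-\mu_0|\ge\gamma$, have Lipschitz extensions to $\mathbb R$. By (4.2) and Lemma 4.1, if $\delta$ is small in terms of $\varepsilon$, then

$$\|Q^\top B^{-j}Q-m_jI_p\|_2\le\varepsilon^2,\qquad j=1,2,3, \tag{5.1}$$

with probability at least $1-Ce^{-\delta n}$. Assume (5.1). For symmetric $E$ with $\|E\|_2\le\varepsilon$, put

$$X(E):=-\sum_{j\ge0}B^{-j-1}GE^j .$$

The series converges uniformly, and

$$AX(E)+G=X(E)(\mu_0I_p+E). \tag{5.2}$$

Below, $O(\cdot)$ refers to the spectral norm, with constants depending only on $\nu,\sigma,\rho$. We have $X(E)=-B^{-1}G-B^{-2}GE+O(\varepsilon^2)$. Thus (5.1) gives

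$$X(E)^\top X(E)=I_p+2\sigma^2m_3E+O(\varepsilon^2),\qquad X(E)^\top G=-\sigma^2m_1I_p+O(\varepsilon). \tag{5.3}$$

For small $\varepsilon$, the continuous map

$$E\mapsto E-\frac{X(E)^\top X(E)-I_p}{2\sigma^2m_3}$$

sends the ball $\{E=E^\top:\|E\|_2\le\varepsilon\}$ into itself. Brouwer's theorem gives a fixed point $E$, and $X:=X(E)$ is then feasible.

By (5.2), $X$ is stationary with $\Lambda=\mu_0I_p+E$. The matrix $X^\top G=\Lambda-X^\top AX$ is symmetric, and it is negative definite by (5.3) if $\varepsilon$ is small. We now fix such an $\varepsilon$. By Remark 2.5, $X$ is a fixed point of GR and GP.

It remains to bound $f(X)-f^*$. Test $W_1(\nu_A,\nu)\le\delta$ with the piecewise linear function that equals $1$ left of $\mu_0-\gamma$ and $0$ right of $\mu_0+\gamma$. This shows that the fraction of eigenvalues not exceeding $\mu_0-\gamma$ is at least $\nu((-\infty,\mu_0))-\delta/(2\gamma)$. Since $\mu_0>a_0$, this fraction is at least $2\delta$ for small $\delta$. Hence $\lambda_{2p}\le\mu_0-\gamma$.

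All multipliers of $X$ are at least $\mu_0-\gamma/2$. Lemma 5.1 and $\Delta\le2\rho$ now give $f(X)-f^*\ge p\gamma^2/(64\rho)$. ∎

**5.3. Global convergence with the parallel step.** For $\hat X$ computed from $X^k$, consider the following version of step 1 in Algorithm 1:

> **1′.** Find a feasible point satisfying (2.2). Let $\bar X$ be whichever of this point and $\hat X$ has the smaller function value.

This choice still satisfies (2.2). With it, only the bottom of the spectrum matters.

**Theorem 5.3.** *Consider Example 1.1 with $n\ge2p$ and $\Delta>0$, and run Algorithm 1 with step 1′.*

(i) *Suppose that $\eta:=\eta([\lambda_1,\lambda_{2p}])>0$, and define $\kappa$ by (3.2). Then the global minimizer $X^*$ is unique. From every initial point, (3.5) and (3.6) hold with $C_1$ replaced by $(C_1^{-1}+22\Delta)^{-1}$.*

(ii) *Let $\sigma>0$ satisfy $\sigma^2m_2(a_0)>1$, which holds for every $\sigma>0$ if $\nu$ is regular. There are $\delta,\eta_0,C>0$, depending only on $\nu,\sigma,\rho$, with the following property. If $h$ is $\delta$-close to $\nu$ and $\lambda_1\ge a_0-\delta$, then with probability at least $1-Ce^{-\delta n}$, part (i) applies with $\eta\ge\eta_0$ for every $G$ with range $\mathcal V$ and $\sigma_{\min}(G)\ge\sigma$.*

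*Proof.* (i) By Lemma 5.1, a global minimizer has no multiplier above $\lambda_{2p}$. Lemma 3.2(ii) with $\bar\lambda=\lambda_{2p}$ gives uniqueness and quadratic growth.

Let $D_k=f(X^k)-f(X^{k+1})$. By (2.1), (2.2), and Lemma 5.1,

$$D_k\ge C_1\|c(X^k)\|_{\mathrm F}^2,\qquad D_k\ge\frac{\eta^2}{32\Delta}\,J(X^k).$$

Lemma 3.2(i) therefore yields

$$f(X^k)-f^*\le\left(\frac{\kappa}{C_1}+\frac{32\Delta(\eta+2\Delta)}{\eta^2}\right)D_k\le\kappa\,(C_1^{-1}+22\Delta)\,D_k .$$

This is the claimed form of (3.5). The corresponding form of (3.6) follows from (3.7) and quadratic growth.

(ii) Apply Proposition 4.3 with $\ell_0=\ell_1=a_0$. The 1-Lipschitz function $(\eta_0-|a-a_0|)_+$ has a positive $\nu$-integral $b_0$, because $a_0\in\mathrm{supp}\,\nu$. By (4.2), at least $n(b_0-\delta)/\eta_0$ eigenvalues lie within $\eta_0$ of $a_0$. After reducing $\delta$, this number is at least $2\delta n\ge2p$, and $\delta\le\eta_0$. Hence $[\lambda_1,\lambda_{2p}]\subset[a_0-\eta_0,a_0+\eta_0]$, and $\eta\ge\eta_0$. ∎

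For an arbitrary symmetric $A$ with $\lambda_1<\lambda_n$ and any $N$ with $16p\le N\le n$, we have $s_N([\lambda_1,\lambda_{2p}])\le\lambda_N-\lambda_1$. With the probability stated in Proposition 4.7, part (i) therefore applies whenever

$$\sigma_{\min}(G)>3\sqrt{n/N}\,(\lambda_N-\lambda_1).$$

## 6. Conclusion

Under a positive margin, and with the correction applied at every iteration, the subsequential stationarity theorem of [10] strengthens to linear convergence to the global minimizer from every initial point. The margin is positive for every admissible $h$ when $\sigma_{\min}(G)>\Delta$. In the random model of section 4, it is positive with high probability above the threshold $\sigma_c(\nu)$. That threshold is sharp for quadratics with a regular spectral law and no outliers.

Several restrictions remain. Our sufficient conditions require $G$ to have full column rank, so they do not cover the Kohn–Sham problem, where $G=0$. The analysis needs the monotone decrease (2.2), which Barzilai–Borwein steps without a line search need not satisfy. The fixed points in Theorem 5.2 are not local minimizers. That theorem rules out a guarantee for every initial point, but it does not show failure from a random one. Finally, the admissible ratio $p/n$ in Theorem 4.4 is a small constant that we have not computed, and the exact threshold for a prescribed positive ratio is open.
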